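\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tp}{T_{\mathrm{priv}}}
\newcommand{\Tt}{T_{\mathrm{tap}}}
\newcommand{\Enc}{\mathtt{Enc}}
\newcommand{\Dec}{\mathtt{Dec}}
\newcommand{\Word}{\mathtt{Word}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\jam}{\mathtt{JAM}}

\title{Distributed Computing When Only Some Channels Are Private}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary flips a finite but unknown number of bits while $n$ users try to run an asynchronous protocol $\pi$. Known simulations for this setting require every channel to be private. What if the adversary has tapped some of the channels, and the users do not know which?

We show that general simulation is possible if and only if the untapped channels connect the network. We assume a synchronous network in which silence and listening are free, and each user knows $n$, its own name and its neighbors' names. Suppose $\pi$ sends $L$ bits, and the adversary flips $\Tp$ bits on private channels and $\Tt$ bits on tapped ones. With probability $1-1/\mathrm{poly}(n)$, our simulation halts correctly after sending
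\[
O\bigl(L\log(nL)+\Tp+n\Tt+n^3\log n\bigr)
\]
bits, in time $\mathrm{poly}(n)$ times this bound.

The factor $n$ multiplying $\Tt$ is optimal in the worst case over networks. On a ring with one tapped channel of unknown location, $T$ flips force any algorithm that broadcasts a single bit to send $\Omega(nT)$ bits with constant probability.
\end{abstract}

\section{Introduction}

Consider a network whose users want to carry out a distributed computation while an adversary flips bits on their channels. She will eventually run out of flips, but nobody knows when. Aggarwal, Dani, Hayes and Saia~\cite{ADHS} showed that the users can succeed, paying $O(1)$ extra bits per flip, provided that she cannot read the channels. Some privacy is needed: if she can both read and flip, she can impersonate each end of a channel to the other.

Now suppose that she manages to tap a few channels. The algorithm of~\cite{ADHS} protects each channel separately, so one tap is enough to defeat it. Do \emph{all} the channels have to be private? If not, what does a tap cost the users?

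It turns out that a private spanning tree suffices, even if the users have no idea where it is. Reading the other channels gains the adversary nothing in our cost bound. Each bit that she flips on them, however, can cost the users $\Theta(n)$ bits.

\paragraph{Our Problem and Result}
Before the execution, the adversary secretly chooses a set of \emph{tapped} channels. She sees each bit sent on these before deciding whether to flip it. The remaining channels are \emph{private}: she can flip their bits but cannot read them. A tapped set is \emph{non-separating} if the private channels form a connected spanning subgraph. Let $\Tt$ and $\Tp$ be the numbers of flips on tapped and on private channels. The following theorems hold in the model of Section~\ref{sec:model}.

\begin{theorem}\label{thm:upper}
Let $\pi$ be an asynchronous protocol for $n\ge2$ users, and let $0<\delta\le1/2$. The algorithm of Section~\ref{sec:alg} compiles $\pi$ into a protocol $\pi'$ with the following guarantee. Against every adversary with a finite budget and a non-separating tapped set, with probability at least $1-\delta$:
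\begin{enumerate}
\item Every user halts and outputs its part of one common valid execution of $\pi$.
\item If that execution has $L\ge1$ bits and average message length $\alpha$, then $\pi'$ sends $O(B)$ bits, where
\[
B=L\Bigl(1+\frac1\alpha\log\frac{nL}{\delta}\Bigr)+\Tp+n\Tt+\Bigl(n^3+n\log\frac1\delta\Bigr)\log\frac n\delta .
\]
\item The protocol $\pi'$ ends within $O(n^6B)$ time steps.
\end{enumerate}
The users need not know the topology, the tapped set, $L$, $\alpha$, $\Tp$ or $\Tt$.
\end{theorem}

Our lower bounds concern \emph{broadcast}, in which all users must halt and output the input bit of user $1$. Without noise, this takes $n-1$ bits along a spanning tree. An algorithm has \emph{error $\delta$ against} a tapped set if it fails with probability at most $\delta$, for both inputs and every finite-budget adversary who taps that set. A \emph{ring of $k$ clusters} is a graph whose vertices can be partitioned into $k\ge3$ nonempty connected sets $V_0,\dots,V_{k-1}$, two of which are joined by an edge exactly when they are cyclically consecutive.

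\begin{theorem}\label{thm:lower}
Let $G$ be a connected network with $m$ channels. The following hold even for algorithms that know $G$ and take unlimited time.
\begin{enumerate}
\item Against a tapped set whose removal disconnects $G$, no broadcast algorithm has error less than $1/2$.
\item A broadcast algorithm with error $1/6$ against all non-separating sets sends, on some input, at least $m/3$ bits in expectation when no bit is flipped.
\item Let $G$ be a ring of $k$ clusters, and let $X_i$ be the set of channels between $V_{i-1}$ and $V_i$. Suppose a broadcast algorithm has error $1/6$ against each $X_i$. Then for every integer $T\ge1$ there are an input and an adversary, who taps one $X_i$ and flips at most $T$ bits, all in $X_i$, such that the users send at least $\lfloor kT/16\rfloor$ bits with probability at least $1/4$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:upper} and part~1 determine exactly which sets of channels may be tapped, and one algorithm handles all of these sets. On the $n$-cycle, part~3 applies with $k=n$ and a single tap. So the coefficient of $\Tt$ cannot be reduced to $o(n)$, whatever function of $n$, $L$ and $\delta$ is added to the bound.

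When $\Tt=0$, we recover the bit bound of~\cite{ADHS} up to the last term of $B$, although all but $n-1$ channels may now be public. Part~2 shows that some additive cost is unavoidable. In two other respects we fall short of~\cite{ADHS}: our latency is larger, and our users know their neighbors' names.

\subsection{Related Work}

\paragraph{Unknown Amounts of Noise}
Interactive coding originates with Schulman~\cite{Sch}. Dani et al.~\cite{DHMSY} introduced the two-party problem with an unknown number of flips. They solved it on a private channel and proved it unsolvable on a public one. Part~1 of Theorem~\ref{thm:lower} is their argument applied to a cut, as sketched in~\cite{ADHS}. Fargion, Gelles and Gupta~\cite{FGG} obtained $O(L+T)$ bits against $T$ flips with exponentially small error for two parties. Like them, we restart the simulation at doubling lengths. The closest work to ours is the multiparty compiler of~\cite{ADHS}. We take from it the model of silence, the use of fresh keys from the receiver, and the random padding that prevents forged silence. In all of these algorithms the adversary can read no channel.

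\paragraph{Bounded Noise on Public Channels}
Hoza and Schulman~\cite{HS} tolerate an $\Omega(1/n)$ fraction of corruptions with overhead $O((m/n)\log n)$. Censor-Hillel, Gelles and Haeupler~\cite{CGH} tolerate the same fraction for asynchronous protocols, with overhead $O(n\log^2n)$. Gelles, Kalai and Ramnarayan~\cite{GKR} achieve constant overhead against a non-oblivious $\Omega(1/(m\log m))$ fraction, for protocols with a fixed speaking order. These schemes promise nothing once the fraction is exceeded. Our simulation phase uses Schulman's method of rewinding on errors. It is coordinated over a spanning tree as in~\cite{GKR}, and rewinds only the users who are furthest ahead, as in Fischer and Parter~\cite{FP}.

\paragraph{Byzantine Channels}
If an adversary controls $f$ channels forever, reliable communication requires edge connectivity $2f+1$~\cite{Pelc}; see~\cite{HP,FP} for algorithms. In our finite-budget model, edge connectivity $f+1$ suffices against $f$ taps. Merely \emph{detecting} Byzantine nodes is known to need less connectivity than tolerating them~\cite{NT}, and a period without cheating can be detected and exploited~\cite{FGMR}. Our algorithm shares that outlook. Those works assume reliable channels between honest parties, whereas all our channels are noisy and every failed attempt must be charged to flips. The non-separation condition also appears in Jain's work on secrecy against a passive wiretapper~\cite{Jain}. Our barrier adapts the level counters used for synchronization and termination detection~\cite{Awe,SSP}. Part~3 of Theorem~\ref{thm:lower} is a quantitative covering argument in the tradition of~\cite{Ang,FLM}.

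\subsection{Formal Model}\label{sec:model}

\paragraph{The Network}
The users are the vertices $1,\dots,n$ of a connected graph $G$. Each knows $n$, $\delta$, its own name, and the name at the other end of each of its channels. Users have independent private coins and a common clock, but no shared keys. A channel is a pair of one-way \emph{wires}. In each time step, a user either sends a bit or is silent on each outgoing wire, based on what it received in earlier steps. Only bits sent are counted. A user is \emph{live} until it halts, and is silent afterwards.

\paragraph{Flips and Silence}
For each wire and time step, the adversary chooses a default bit and whether to flip. A sent bit is received as sent unless it is flipped. Silence is treated as in~\cite{DHMSY,ADHS}. At the first step of a maximal run of silence, the default bit is received, at no cost to the adversary. At later steps of the run, the previously received bit is repeated unless it is flipped.

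The adversary knows $G$, the algorithm and all inputs. During the execution she observes the tapped channels, including what is sent on them in the current step, and nothing else. Her total number of flips is at most a finite budget that the users do not know.

\paragraph{The Protocol $\pi$}
Each user runs an automaton which, at the start and after receiving a message, appends finitely many messages to its outgoing queues. Messages are nonempty strings from a prefix-free set. Every execution over reliable FIFO channels is finite. Any coins of $\pi$ are drawn once and regarded as input. We extend the automata arbitrarily so that they are defined on all incoming bit streams.

\subsection{Overview of Our Result}

On a private channel the adversary can jam a message, but she is unlikely to alter, forge or silently erase it. On a tapped channel she can do all of these, and the users cannot tell the two kinds of channel apart. We therefore simulate $\pi$ optimistically, and afterwards certify the result over \emph{all} channels. The checks that happen to be made on private channels are trustworthy, and they connect the network.

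The difficulty is to lose only a factor $n$ per flip. If the users flooded an alarm whenever a check failed, one forged alarm could cost $m$ messages. Instead, each user questions one neighbor at a time, and simply waits until it gets a satisfactory answer. Similarly, the optimistic simulation should pause for a check about once every $n$ messages, but nobody knows how many messages have been sent. We let each message trigger a pause with probability $\Theta(1/n)$. Finally, a user who halts may leave others behind. So users first \emph{lock} their outputs, and halt only after verifying that everyone has locked.

\subsection{Paper Organization}
Section~\ref{sec:alg} presents the algorithm and Section~\ref{sec:analysis} proves Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:concl} lists open problems.

\section{Our Algorithm}\label{sec:alg}

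\subsection{Notation and Definitions}

Logarithms are base $2$. The algorithm runs in \emph{epochs} $j=0,1,\dots$, with parameters
\[
K_j=2^j\cdot8\bigl\lceil c_0\bigl(n^2+\log(1/\delta)\bigr)\bigr\rceil,\qquad
\kappa_j=\bigl\lceil\log(K_j^9/\delta)\bigr\rceil ,
\]
where $c_0$ is a sufficiently large absolute constant. Within an epoch we drop the index, and let $\F=\mathrm{GF}(2^\kappa)$. Note that $8n^2\le K$ and $\kappa\le K$.

\paragraph{The Reference Run}
All epochs try to produce the same execution of $\pi$. Let $P=n(n-1)$, and assign the \emph{ticks} $\tau=1,2,\dots$ to the $P$ ordered pairs of users in a fixed cyclic order. Suppose tick $\tau$ belongs to $(u,v)$ and $u$ has a nonempty queue for $v$. Then the first $\lceil\log(n\tau/\delta)\rceil$ bits of that queue, or all of it if it is shorter, are delivered to $v$. This is a valid FIFO execution, which we call the \emph{reference run}. The quantities $L$ and $\alpha$ refer to it, and $D$ denotes its number of deliveries. If $P$ consecutive ticks have no delivery, then all queues are empty and the run is over.

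\paragraph{Packets and Words}
A \emph{packet} is a string of $4\kappa$ bits, viewed as an element of $\mathrm{GF}(2^{4\kappa})$. It has room for a type marker together with three elements of $\F$, or with a string of at most $\kappa$ bits.

By the Gilbert--Varshamov bound, there is a binary linear code $\Enc$ of dimension $8\kappa$, distance at least $2\kappa$ and length $O(\kappa)$. We decode by subtracting a fixed minimum-weight representative of the received coset. Thus
\begin{equation}\label{eq:lin}
\Dec(\Enc(s)+e)=s+\Dec(e),\qquad\text{and $\Dec(e)=0$ if $e$ has weight less than $\kappa$.}
\end{equation}
For packets $x,y$, the string $\Word(x,y)$ consists of $\Enc(x,y)$, then $(01)^{2\kappa}$, then $10\kappa+1$ fresh random bits. An \emph{interval} is the time needed to send a word. The string received in an interval is decoded by applying $\Dec$ to its first part. It is \emph{quiet} if it has fewer than $\kappa$ alternations, that is, adjacent unequal bits.

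\paragraph{Stacks and Fingerprints}
Each user records its simulation in a stack of \emph{chunks}. A chunk contains a \emph{stamp} in $\{1,\dots,K\}$, an \emph{end tick}, and a list of \emph{events}. An event $(\tau,x)$ says that the user sent or received the nonempty string $x$, of at most $\kappa$ bits, at tick $\tau$. A user finds its state in $\pi$ by replaying its events. Heights will be at most $K$ and ticks at most $n^3K$, so every delivery fits in $\kappa$ bits.

The stack of $u$ defines a set of \emph{tokens}. An event $(\tau,x)$ gives a token $(\tau,i,x[i])$ for each position $i$ of $x$. The $i$-th chunk, with stamp $t$ and end tick $\sigma$, gives a token $(\{u,v\},i,t,\sigma)$ for each neighbor $v$. There are at most $K^6$ possible tokens, which we identify with distinct integers in $[1,K^6]$. The \emph{fingerprint} of $u$ at $r\in\F$ is
\[
h_u(r)=\sum_{z\text{ a token of }u}r^z .
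\]
Each token can be held only by the two ends of one channel. The $n$ stacks are \emph{consistent} if each token is held by both or by neither. Since $G$ is connected, this means that all stacks have the same height, stamps and end ticks, and that neighbors agree on their events. Since $\F$ has characteristic two, it is also equivalent to $\sum_uh_u$ being the zero polynomial.

\subsection{Building Blocks}

\subsubsection*{Slots}
Time is divided into \emph{slots} by a fixed schedule. A slot belongs to one ordered pair $(u,v)$, and no other user sends during it. If $u$ and $v$ are not neighbors, nothing happens. Otherwise the sender $u$ has an input $x$, which is a packet or $\varnothing$ (nothing to send). Initially $u$ is \emph{active} if $x\neq\varnothing$, and the receiver $v$ is \emph{waiting} if it is live. The slot consists of $n$ \emph{attempts}, each made of three intervals.
\begin{enumerate}
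\item If $u$ is active, it sends $\Word(0,0)$.
\item If $v$ is waiting and interval 1 was quiet, it stops waiting with \emph{outcome} $\varnothing$. If $v$ is waiting and interval 1 was not quiet, it sends $\Word(a,b)$ for fresh uniform packets $a,b$.
\item If $u$ is active and interval 2 was quiet, it becomes inactive. If $u$ is active and interval 2 was not quiet, it decodes $(a',b')$ and sends $\Word(x,a'x+b')$. If $v$ is still waiting, it decodes this interval as $(y,z)$. If $z=ay+b$, it stops waiting with outcome $y$.
\end{enumerate}
If $v$ is still waiting at the end, the outcome is $\jam$. The tag in step~3 is the usual one-time authentication code, used under additive tampering in the manner of~\cite{CDFPW}.

The slot is \emph{corrupted} if $v$ is live and the outcome differs from $x$. We write $C$ for the number of corrupted slots in the epoch. A \emph{sweep} consists of one slot for each ordered pair. Outside the barrier described below, users treat $\jam$ and malformed packets as $\varnothing$.

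\subsubsection*{Relays}
A \emph{relay} carries a payload around the network in $2(n-1)$ \emph{beats}. User $1$ holds the payload first. In beat $i$, each holder $u$ gives up its payload and \emph{passes} it to a neighbor $\nxt_u(i)$, if that is defined. A user who receives payloads in beat $i$ holds the first of them for beat $i+1$.

In a \emph{light} relay, a beat is one sweep and the payload is one packet. In a \emph{heavy} relay, a beat is $K$ sweeps and the payload is a vector in $\F^{2n}$. It is passed as a Reed--Solomon codeword of length $K$, one symbol per slot. A payload is received from a neighbor if its codeword matches at least $3K/4$ of the $K$ outcomes. At most one payload does so, since $2n\le K/2$. If $C\le K/8$, then every heavy pass to a live user is received correctly, and nothing else is received.

\subsubsection*{Barriers}
In a \emph{barrier}, each live user $u$ either \emph{enters} with a vector $\theta_u\in\F^{2n}$ or abstains. A user who enters has a \emph{level} $\lambda_u$, initially $0$, and an initially empty set of \emph{checked} neighbors. There are $K$ rounds of two sweeps each.
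\begin{enumerate}
\item In the first sweep, each user $u$ who has entered and has $\lambda_u<2n$ sends the \emph{question} $\lambda_u+1$ to its least unchecked neighbor.
\item In the second sweep, each live user $v$ replies to every neighbor whose slot in the first sweep had an outcome other than $\varnothing$. The reply is $\theta_v[i]$ if that outcome was a question $i$, $v$ has entered, and $\lambda_v\ge i-1$. Otherwise the reply is $\mathtt{NO}$.
\item At the end of the round, a user $u$ who asked $v$ the question $i$ checks $v$ if the reply slot had outcome $\theta_u[i]$ or $\varnothing$. If all its neighbors are now checked, it increments $\lambda_u$ and unchecks them.
\end{enumerate}
A user \emph{clears} the barrier if it reaches level $2n$.

\subsection{The Protocol $\pi'$}

An epoch has five phases. The only thing a user carries from one epoch to the next, besides its input, is its locked transcript, if it has one.

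\paragraph{Phase 1: Find a route.}
Run a heavy relay, starting from the zero vector. The holder $u$ in beat $i$ writes its name in entry $i$. It sets $\nxt_u(i)$ to its least neighbor not listed in the payload. If there is none, it uses the name preceding its own first occurrence, provided this exists and is a neighbor. Without tampering, this is a depth-first traversal that visits everyone and returns to user $1$ in the last beat. All later relays of the epoch use these values of $\nxt$.

\paragraph{Phase 2: Simulate.}
Start with empty stacks, and perform \emph{iterations} $t=1,\dots,K$ as follows.
\begin{enumerate}
\item User $1$ draws a uniform $r\in\F$. A light relay carries $r$, a sum and a maximum, the last two initially zero. On first holding the payload, $u$ adds $h_u(r)$ to the sum and includes its height in the maximum.
\item If user $1$ receives a payload in the last beat, it starts a second light relay with a \emph{verdict}. This is $\mathtt{PUSH}$ if the sum is zero, and otherwise $\mathtt{POP}(H)$, where $H$ is the maximum. Each user obeys the first verdict that it starts or receives. To obey $\mathtt{POP}(H)$, it deletes its top chunk if its height is $H>0$. The \emph{partners} of a user are the neighbors to which it passed, or from which it received, a verdict in this relay.
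\item Users who obey $\mathtt{PUSH}$ start out \emph{running}; the others start out \emph{stopped}. There follow \emph{positions} $s=1,\dots,(n+1)P$. Position $s$ consists of one slot, for the pair that owns tick $s$, and then $n$ sweeps.

Let $\sigma$ be the end tick of a user's top chunk, or $0$ if its stack is empty. The user associates position $s$ with tick $\tau=P\lfloor\sigma/P\rfloor+s$. It \emph{executes} this tick if $\tau>\sigma$ and it is running when the position begins.
\begin{itemize}
\item If the sender executes the tick and has a nonempty queue for the receiver, it sends the bits due at that tick and records the event. It then tosses a coin that shows heads with probability $1/(16n)$. On heads it becomes stopped.
\item If the receiver executes the tick and obtains a string, it records the event.
\item In each of the $n$ sweeps, every stopped user sends $\mathtt{STOP}$ to each partner to which it has not yet done so in this iteration. A user who receives $\mathtt{STOP}$ becomes stopped.
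\end{itemize}
\item Each user who obeys $\mathtt{PUSH}$ pushes a chunk with stamp $t$ and the events just recorded. Its end tick is the last tick that the user executed, or $\sigma$ if there was none.
\end{enumerate}

\paragraph{Phase 3: Tabulate.}
Each user discards all chunks above height $K/2$. User $1$ draws a fresh uniform $r\in\F$ and starts a heavy relay with $r$ in entry $n+1$ and zeros elsewhere. Each holder $u$ evaluates $h_u$ at entry $n+1$ and writes the result in entry $u$. If user $1$ receives a payload in the last beat, it distributes this payload by a second heavy relay. Let $\theta_u$ be the first payload that $u$ starts or receives in that relay.

User $u$ is \emph{ready} if $\theta_u$ is defined, all its queues are empty after replaying its stack, and
\[
\theta_u[u]=h_u(\theta_u[n+1]),\qquad\sum_{v=1}^n\theta_u[v]=0 .
\]
For user $1$ we also require $\theta_1[n+1]=r$.

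\paragraph{Phase 4: Lock.}
Run a barrier, which each ready user enters with $\theta_u$. A user who clears it, and has not locked before, \emph{locks} the events in its stack as its transcript.

\paragraph{Phase 5: Halt.}
Run a barrier, which each locked user enters with the zero vector. At the end of the phase, every user who cleared it outputs its locked transcript and halts.

\subsection{Failure Events}

Call an iteration \emph{unlucky} if heads occurs among its first $n$ coin tosses. An epoch can fail in three ways.
\begin{enumerate}
\item \emph{Slot Failure}: a corrupted slot on a private channel has an outcome other than $\jam$, or contains fewer than $n\kappa$ flips on that channel.
\item \emph{Collision}: user $1$ draws $r$ while all users are live and the stacks are inconsistent, yet $\sum_uh_u(r)=0$.
\item \emph{Bad Coins}: more than $K/8$ iterations are unlucky; or, for some integer $q\ge K$, the epoch has at least $32nq$ tosses and the first $32nq$ include at most $q$ heads.
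\end{enumerate}

\section{Analysis}\label{sec:analysis}

We first bound the probability of the failure events. Assuming that none occurs, we then prove correctness and bound the costs.

\subsection{Probability of Failure}

An attempt is \emph{hit} if, in one of its three intervals, the wire used in that interval suffers at least $\kappa$ flips. The first lemma holds on every channel, tapped or not.

\begin{lemma}\label{lem:slot}
Consider a slot with input $x$, in which $f$ bits are flipped on its channel.
\begin{enumerate}
\item The receiver is not waiting after any attempt that is not hit.
\item If the slot is corrupted, then $f\ge\kappa$.
\item The number of bits sent is $O(\kappa+f)$, and it is $O(f)$ if $x=\varnothing$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider an attempt that is not hit. A silent interval has at most one alternation per flip, so it is quiet. A sent word has at least $4\kappa-1$ alternations and each flip removes at most two, so it is not quiet. By~\eqref{eq:lin}, it is decoded correctly. Hence a waiting receiver obtains $x$ if the sender is active. If the sender is inactive, a waiting receiver obtains $\varnothing$ and sends nothing. This proves part~1. Applied to the first attempt, it proves part~2.

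If the receiver is not waiting, an attempt that is not hit makes the sender inactive. So words are sent in at most two attempts that are not hit, and in none if $x=\varnothing$. At most $f/\kappa$ attempts are hit, and every attempt costs $O(\kappa)$ bits.
\end{proof}

\begin{lemma}\label{lem:private}
Given any history, a slot on a private channel causes Slot Failure with probability at most $3n2^{-\kappa}$.
\end{lemma}
\begin{proof}
Nothing is sent on any other channel during the slot, so the adversary learns nothing during it. After conditioning on the history and her coins, her flips and default bits for the whole slot are fixed.

The random part of a sent word is therefore received as a uniform string, with $10\kappa$ independent chances to alternate. By Hoeffding's inequality, the word is quiet with probability at most $e^{-3.2\kappa}\le2^{-\kappa}$. We exclude this event for intervals 1 and 2 of each attempt.

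We also exclude the event that the receiver accepts a packet $y\ne x$. If the sender is inactive at the start of an attempt, then $(y,z)$ is independent of $(a,b)$, and is accepted with probability $2^{-4\kappa}$. If the sender is active and neither of the first two intervals is quiet, then~\eqref{eq:lin} gives
\[
a'=a+\Delta_1,\quad b'=b+\Delta_2,\quad y=x+\Delta_3,\quad z=a'x+b'+\Delta_4
\]
for fixed $\Delta_1,\dots,\Delta_4$. Acceptance means $a\Delta_3=\Delta_1x+\Delta_2+\Delta_4$. When $\Delta_3\neq0$, this has probability $2^{-4\kappa}$.

The excluded events have total probability at most $3n2^{-\kappa}$. Suppose none occurs. If $x\ne\varnothing$, the sender stays active as long as the receiver waits, so the outcome is not $\varnothing$. In no case is the outcome a wrong packet. So if the slot is corrupted, its outcome is $\jam$. Then all $n$ attempts were hit, by Lemma~\ref{lem:slot}(1), which takes at least $n\kappa$ flips.
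\end{proof}

\begin{lemma}\label{lem:fail}
With probability at least $1-\delta$, no failure event occurs in any epoch.
\end{lemma}
\begin{proof}
An iteration has $O(n^6)$ slots, a heavy relay has $O(n^3K)$, and a barrier has $O(n^2K)$. So an epoch has $O(n^6K)$ slots, which is at most $K^4$ for large $c_0$. By Lemma~\ref{lem:private}, Slot Failure has probability at most $3nK^42^{-\kappa}\le\delta/K^2$.

Each of the at most $K+1$ points $r$ is drawn after the stacks that it tests are determined. A nonzero polynomial of degree at most $K^6$ has at most $K^6$ roots. So Collision has probability at most $(K+1)K^62^{-\kappa}\le2\delta/K^2$.

Given the past, an iteration is unlucky with probability at most $1/16$. By a Chernoff bound, more than $K/8$ are unlucky with probability at most $e^{-K/48}$. Next, list the tosses of the epoch in time order, and extend the list by independent dummy tosses. The first $32nq$ have $2q$ heads in expectation, and at most $q$ heads with probability at most $e^{-q/4}$. So Bad Coins has probability at most
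\[
e^{-K/48}+\sum_{q\ge K}e^{-q/4}\le6e^{-K/48}\le\delta/K^2
\]
for large $c_0$. Finally, $\sum_j4\delta/K_j^2\le\delta$.
\end{proof}

\subsection{Correctness}

For the rest of Section~\ref{sec:analysis}, assume that no failure event occurs.

\begin{lemma}\label{lem:consistent}
If the stacks are consistent and end at tick $\sigma$, then their events are exactly the deliveries of the reference run up to tick $\sigma$.
\end{lemma}
\begin{proof}
The chunks of each stack cover consecutive intervals of executed ticks, from $1$ to $\sigma$. The chunks below any given chunk have not changed since it was created. Suppose the claim holds before a tick $\tau\le\sigma$, owned by $(u,v)$. When $u$ executed $\tau$ for its present stack, it was then in the same state as in the reference run. So it recorded the reference delivery at $\tau$, or nothing if there is none. By consistency, so did $v$.
\end{proof}

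The next lemma is the only place where we use the connectivity of the private channels.

\begin{lemma}\label{lem:barrier}
Every barrier has the following properties.
\begin{enumerate}
\item If all users are live and some user clears it, then all users entered it, with vectors that agree in their first $n+1$ entries.
\item If all live users enter it with the same vector, and $C\le K/8$, then they all clear it.
\end{enumerate}
\end{lemma}
\begin{proof}
For part~1, suppose $u$ checks $v$ on question $i$, and their channel is private. The question slot had outcome $i$ or $\jam$, so $v$ replied. The reply slot then had that reply or $\jam$ as its outcome. Since $u$ checked $v$, the reply must have been $\theta_u[i]$. Hence $v$ entered, $\lambda_v\ge i-1$, and $\theta_v[i]=\theta_u[i]$.

So if $u$ reaches level $i\ge1$, each of its neighbors over a private channel enters and reaches level $i-1$. Some user reaches level $2n$, and every user is joined to it by a path of at most $n-1$ private channels. Thus all users enter and reach level $n+1$. The first $n+1$ entries then agree across every private channel, and hence everywhere.

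For part~2, consider a round with no corrupted slot. Suppose the minimum level of a live user is below $2n$, and let $u$ have that level. If the neighbor it questions is live, the reply matches. If that neighbor has halted, the outcome is $\varnothing$. Either way $u$ checks a neighbor. Checks are removed only when the level rises, so $n-1$ such rounds raise the minimum level. There are at least $7K/8\ge2n(n-1)$ such rounds.
\end{proof}

\begin{lemma}\label{lem:safe}
Every locked transcript is that user's part of the complete reference run. When the first user halts, all users have locked.
\end{lemma}
\begin{proof}
Users halt only at the end of an epoch. So Lemma~\ref{lem:barrier}(1) applies to Phase~5 of the first epoch in which anyone halts, and proves the second claim.

It follows that all locking happens while all users are live. If some user clears the barrier of Phase~4 in such an epoch, then all users are ready, and their vectors agree in the first $n+1$ entries. User $1$ has verified that entry $n+1$ is the true $r$, and each $u$ has verified that entry $u$ is $h_u(r)$. Hence $\sum_uh_u(r)=0$. As there is no Collision, the stacks are consistent. By Lemma~\ref{lem:consistent}, they hold a prefix of the reference run. All queues are empty after this prefix, so it is the whole run.
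\end{proof}

\begin{lemma}\label{lem:progress}
If $nK\ge4D$ and $C\le K/8$ in some epoch, then all users have halted by its end.
\end{lemma}
\begin{proof}
If some user halted earlier, then all users are locked, by Lemma~\ref{lem:safe}. The live ones clear the barrier of Phase~5, by Lemma~\ref{lem:barrier}(2). So assume all users are live. Since $C\le K/8$, the heavy relays work correctly, and Phase~1 finds a depth-first traversal.

In Phase~2, let $H$ be the maximum height. Let $g$ be the largest number such that all stacks have height at least $g$ and their bottom $g$ chunks are consistent. Put $\Phi=2g-H$, so that $\Phi\le g$ and initially $\Phi=0$. An iteration pushes or pops at most one chunk on each stack. So it lowers $g$ by at most one, raises $H$ by at most one, and lowers $\Phi$ by at most three.

Call an iteration \emph{clean} if it has no corrupted slot. A clean iteration raises $\Phi$ by one:
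\begin{itemize}
\item If $g<H$, the stacks are inconsistent. As there is no Collision, everyone obeys $\mathtt{POP}(H)$. Then $H$ falls by one and $g$ is unchanged.
\item If $g=H$, everyone obeys $\mathtt{PUSH}$ and starts from the same tick. The partner relation connects all users, so a toss of heads stops everyone before the next position. Hence all users execute the same ticks, and neighbors record the same events. Both $g$ and $H$ rise by one.
\end{itemize}
At least $K-C$ iterations are clean. So at the end of Phase~2 we have $g\ge\Phi\ge K-4C\ge K/2$.

The bottom $K/2$ chunks are thus consistent, and hold a prefix of the reference run. Their stamps are distinct. At least $K/2-C-K/8\ge K/4$ of them come from clean iterations that are not unlucky. Consider such an iteration. If heads occurred, there were more than $n$ deliveries. Otherwise the users executed at least $nP$ consecutive ticks. These contain at least $n$ deliveries, unless some $P$ consecutive ticks contain none, in which case the run is over. Since $nK/4\ge D$, in all cases the prefix is the whole reference run.

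In Phase~3, all users therefore become ready with the same vector. By Lemma~\ref{lem:barrier}(2), all are locked after Phase~4 and halt after Phase~5.
\end{proof}

\subsection{Resource Costs}

The next bound must hold even when the adversary has falsified the route, or some users have halted.

\begin{lemma}\label{lem:packets}
In every epoch, $O(n(K+C))$ slots have a packet as input.
\end{lemma}
\begin{proof}
\emph{Relays.} Call a reception \emph{spurious} if the neighbor it appears to come from made no such pass. A holder makes at most one pass per beat. So the number of holders in any beat is at most one plus the number of earlier spurious receptions. In a heavy relay, a spurious reception needs $3K/4$ corrupted slots. So such a relay uses at most $2nK(1+4C/(3K))=O(n(K+C))$ packets.

Let $c_t$ be the number of corrupted slots in iteration $t$. Each of its light relays has at most $2n(1+c_t)$ passes and $c_t$ spurious receptions. This also bounds the total number of partners, and hence of $\mathtt{STOP}$ packets, by $O(n(1+c_t))$. Summing over $t$ gives $O(n(K+C))$.

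\emph{Simulated deliveries.} Fix an iteration $t$. Form a graph on the users who obey a verdict. Join two of them if a verdict was passed between them and their channel has no corrupted slot in this iteration. Trace a user's first verdict back to its sender, then trace that sender's first verdict, and so on. This follows edges of the graph until it reaches user $1$ or an end of a channel with a corrupted slot. So there are at most $1+2c_t$ components.

Adjacent users regard each other as partners, and $\mathtt{STOP}$ packets between them arrive. After a toss of heads, the whole component is therefore stopped before the next position. So each component tosses heads at most once, and the epoch has at most $q=K+2C$ heads. As Bad Coins does not occur, it has fewer than $32nq$ tosses. There is one toss for each simulated delivery sent.

\emph{Barriers.} A barrier has at most $nK$ questions. Each reply is caused by a question or by a corrupted slot, so there are at most $nK+C$ replies.
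\end{proof}

\begin{lemma}\label{lem:deliveries}
Let $\Lambda=\log(nL/\delta)$. Then $D\le L$ and $D=O(L/\alpha+L/\Lambda)$.
\end{lemma}
\begin{proof}
Every delivery carries a bit, so $D\le L$. A delivery that empties its queue completes a message, so there are at most $L/\alpha$ of these. The $i$-th of the other deliveries occurs at a tick $\tau\ge i$, and carries at least $\log(ni/\delta)$ bits. For $i>\sqrt L$ this is at least $\Lambda/2$, which accounts for at most $2L/\Lambda$ deliveries. The number with $i\le\sqrt L$ is at most $\min\{\sqrt L,\,L/\log(n/\delta)\}$. This is $O(L/\Lambda)$, because $\Lambda\le2\max\{\log L,\log(n/\delta)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:fail}, we may assume that no failure event occurs. The budget is finite, so $C=0$ in all late epochs. Lemmas~\ref{lem:progress} and~\ref{lem:safe} give part~1.

Give weight $1$ to a flip on a private channel and weight $n$ to a flip on a tapped channel. Let $W_j$ be the total weight in epoch $j$, and let $W=\sum_jW_j=\Tp+n\Tt$. Every corrupted slot has weight at least $n\kappa$. On a tapped channel this is Lemma~\ref{lem:slot}(2), and on a private channel it holds because there is no Slot Failure. Hence
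\begin{equation}\label{eq:weight}
n\kappa_jC_j\le W_j .
\end{equation}
By Lemmas~\ref{lem:slot}(3) and~\ref{lem:packets}, the number of bits sent in epoch $j$ is
\[
O\bigl(n\kappa_j(K_j+C_j)+W_j\bigr)=O(nK_j\kappa_j+W_j).
\]
The epoch has $O(n^6K_j)$ slots of $O(n\kappa_j)$ steps each. Let $J$ be the last epoch. Summing over $j\le J$, the protocol sends $O(nK_J\kappa_J+W)$ bits in $O(n^6\cdot nK_J\kappa_J)$ steps. It remains to show that $nK_J\kappa_J=O(B)$.

Let $j_0$ be least with $nK_{j_0}\ge4D$. If $J>j_0$, then Lemma~\ref{lem:progress} gives $C_{J-1}>K_{J-1}/8$. By~\eqref{eq:weight}, $nK_J\kappa_J=O(nK_{J-1}\kappa_{J-1})=O(W)$. Otherwise $nK_J\kappa_J\le nK_{j_0}\kappa_{j_0}$. If $j_0=0$, this is at most a constant times the last term of $B$. If $j_0>0$, then $nK_{j_0}<8D\le8L$, so $\kappa_{j_0}=O(\Lambda)$. Lemma~\ref{lem:deliveries} then gives $nK_{j_0}\kappa_{j_0}=O(D\Lambda)=O(L+L\Lambda/\alpha)$.
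\end{proof}

\section{Lower Bounds}\label{sec:lower}

In a \emph{noiseless run}, nothing is flipped and all default bits are $0$, so a silent wire reads $0$. Our adversaries behave in this way except on the wires that they attack. To attack a tapped wire, the adversary privately simulates a user, and makes the real receiver hear what it would hear from that simulated user in a noiseless run.

\begin{lemma}\label{lem:splice}
Suppose that, up to some time, the real sender on an attacked wire sends $a$ bits and the simulated sender sends $b$ bits. Then the attack uses at most $a+2b$ flips on that wire up to that time.
\end{lemma}
\begin{proof}
When the real sender sends a bit, the adversary sees it and needs at most one flip. The first step of a run of silence is free. At a later silent step, she flips only if the desired bit differs from the previous one. This requires the simulated sender to send in that step or the one before.
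\end{proof}

\subsection{Cuts}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, parts 1 and 2]
Let the algorithm have error $\delta$. Take a cut $(S,\bar S)$ with $1\in S$, and a user $v\in\bar S$. Suppose all channels of the cut are tapped, except possibly one channel $e$. Let $R_0$ and $R_1$ be independent noiseless runs on inputs $0$ and $1$. Let $p_x(e)$ be the probability that $R_x$ sends a bit on $e$.

Let the real input be $0$. Couple the coins of the real users in $S$ with $R_0$, and those in $\bar S$ with $R_1$. The adversary simulates the two missing halves with her own coins. For $t$ steps, she uses the tapped channels of the cut to connect the real $S$ to the simulated $\bar S$, and the real $\bar S$ to the simulated $S$. She feeds zeros to the simulated ends of $e$. This takes a finite budget.

If neither run sends on $e$, then by induction on time, $v$ behaves as in $R_1$ for $t$ steps. Since the output $1$ is wrong,
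\[
\delta\ge\Pr[\text{$v$ outputs $1$ by step $t$ in $R_1$}]-p_0(e)-p_1(e).
\]
Letting $t\to\infty$ gives $p_0(e)+p_1(e)\ge1-2\delta$.

If the whole cut is tapped, the terms $p_x(e)$ are absent, so $\delta\ge1/2$. This proves part~1. For part~2, let $e$ be any channel. Choose a spanning tree containing $e$, and let $S,\bar S$ be the two components of the tree without $e$. Tapping the rest of this cut leaves the tree private, so $p_0(e)+p_1(e)\ge2/3$. Summing over $e$ shows that one of the two runs uses at least $m/3$ channels in expectation.
\end{proof}

\subsection{The Cost of a Flip on a Tapped Channel}

The adversary will make the users behave as one half of a ring that is twice as long and contains both inputs. They pay for the traffic in their whole half, while she pays only for the traffic at its two ends.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 3]
Assume $1\in V_0$. Build a network with clusters $\tilde V_i$, for $i\in\mathbb{Z}_{2k}$, where $\tilde V_i$ is a copy of $V_{i\bmod k}$ with its internal channels. Join $\tilde V_{i-1}$ to $\tilde V_i$ by a copy of $X_{i\bmod k}$, called \emph{boundary} $i$. Each copy of a user runs that user's code with independent coins. The copy of user $1$ in $\tilde V_0$ has input $0$, and the copy in $\tilde V_k$ has input $1$. Let $\tilde R$ be the noiseless run of this system. Let $Z\le\infty$ be the number of bits sent in it.

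\emph{Window} $i$ consists of $\tilde V_i,\dots,\tilde V_{i+k-1}$. It contains one copy of each user, and meets the rest of the system at boundaries $i$ and $i+k$. Define an adversary $A(i,b)$ on $G$ as follows. Identify the real users with window $i$, with the corresponding input. The adversary taps $X_{i\bmod k}$, simulates window $i+k$, and connects the two windows through the tapped channels. She gives up as soon as this would take more than $b$ flips in total.

Couple the coins with those of $\tilde R$. By Lemma~\ref{lem:splice}, the real users receive exactly what they receive in $\tilde R$, for as long as at most $b/2$ bits have been sent on boundaries $i$ and $i+k$.

Let $M=2\lfloor kT/16\rfloor$; we may assume $M>0$. We first show that $\tilde R$ is likely to send more than $M$ bits. Fix a user $\tilde v\in\tilde V_1$. It lies in window $0$, whose input is $0$, and in window $1$, whose input is $1$. If $Z\le M$, then neither $A(0,2M)$ nor $A(1,2M)$ ever gives up. The error bound against these two adversaries implies
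\[
\Pr[\text{$Z\le M$ and $\tilde v$ does not halt with output $x$}]\le1/6\qquad\text{for }x=0,1.
\]
Since $\tilde v$ cannot output both values, $\Pr[Z\le M]\le1/3$.

Now suppose $Z>M$. Consider the first $M$ bits sent in $\tilde R$, breaking ties within a time step in a fixed order. Let $y_i$ be the number of them sent on boundaries $i$ and $i+k$. Call window $i$ \emph{expensive} if $2y_i\le T$ and its users send at least $M/2$ of these $M$ bits.

We have $y_i=y_{i+k}$ and $\sum_{i=0}^{k-1}y_i\le M\le kT/8$. So $2y_i\le T$ for at least $3k/4$ indices $i\in\{0,\dots,k-1\}$. For each such $i$, one of the complementary windows $i$ and $i+k$ is expensive. Hence at least a $3/8$ fraction of the $2k$ windows are expensive. By averaging, there is a fixed $i$ such that, with probability at least $\frac23\cdot\frac38=\frac14$, we have $Z>M$ and window $i$ is expensive.

Run $A(i,T)$, and suppose this event occurs. Let $t$ be the step in which the $M$-th bit is sent. Before step $t$, at most $y_i\le T/2$ bits are sent on the two boundaries, so the adversary has not given up. The real users therefore send the same bits as in $\tilde R$ up to and including step $t$. These number at least $M/2=\lfloor kT/16\rfloor$.
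\end{proof}

On the cycle, this cost is due entirely to the tap being hidden. If its location were known, the users could ignore that channel and broadcast along the remaining path. Flips on the tapped channel would then cost them nothing.

\section{Conclusion and Future Work}\label{sec:concl}

Tolerating an unknown, finite number of flips requires only that the private channels connect the network, and the users need not know which channels these are. Each flip on a tapped channel then costs $O(n)$ bits, and on a ring this is optimal.

Several questions remain. First, what is the cost of such a flip in a given graph? For the complete graph, Theorem~\ref{thm:lower} gives only a constant. Second, can the additive term be reduced from about $n^3$ to about $m$, and the latency brought close to that of~\cite{ADHS}? Finally, what happens if the adversary may move her taps during the execution? Our algorithm uses one channel at a time, so it relies on their staying in place.

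\end{document}
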